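# Removing Nested Calls from Recursive Program Schemes: Depths Zero and One Are Decidable, Depth Two Is Not

Claude

*Autonomous unpublished manuscript*

**Abstract**—The folding method of Kitzelmann, Schmid, Mühlpfordt and Wysotzki forbids calls inside the arguments of other calls. Programs of this kind can be stacked in layers, each using the functions of earlier layers as primitives. The nesting depth of a tree is the least $k$ for which $k+1$ layers suffice to generate it. We settle, for every $k$, whether one can decide that the tree of a given first-order recursive program scheme has depth at most $k$. Function symbols are uninterpreted and mutual recursion is allowed. The problem is decidable for $k=0$ and $k=1$, and undecidable for every $k\ge2$. Whether the depth is finite is decidable, yet no algorithm approximates a finite depth to within any function of its value.

**Index Terms**—Recursive Program Schemes, Nested Recursion, Folding, Decidability.

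## I. INTRODUCTION

Since the work of Summers [2], recursive programs have been inferred by finding recurrences in their unfoldings. Kitzelmann et al. [1] developed this idea for recursive program schemes (RPSs) over arbitrary signatures. They identify one restriction of their method as semantic: no call may occur in an argument of another call. An unfolding, however, does not show how a program was written. What matters is whether *some* scheme without nested calls generates the same tree. If none does, one can introduce auxiliary functions, treat them as primitives, and try again. We ask which programs can be expressed in this way, and with how many layers.

Our answer has four parts. First, it is decidable whether nested calls can be removed altogether. Second, it is decidable whether one layer of auxiliary functions suffices. Third, it is decidable whether any finite number of layers suffices. Finally, for each $k\ge2$ it is undecidable whether $k$ auxiliary layers suffice, even for input schemes that have only $k+1$.

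RPSs correspond to deterministic pushdown automata [9], so these are subclass containment problems in the sense of [5]. Classical positive results concern regularity [3], [4] and linearity for real-time automata accepting with empty store [6]. Our layers resemble the iterated substitutions that generate the derivation-bounded languages [11]. To our knowledge, their decision problems have not been settled before.

The closest method is Jančar's test for semantic finiteness [7]. From it we take the use of limits of iterated substitutions, and the plan of searching in parallel for a pumping witness and for an equivalent object, with Sénizergues' theorem [8] as a subroutine. We also borrow division rings from Harju and Karhumäki [14], the use of irreducible components as states from Bell and Smertnig [16], and a rank argument that goes back to Jacob [17]. The negative result rests on the boundedness problem for reset nets [12], simulated with losses in the manner of [13].

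## II. BASIC TERMINOLOGY

### A. Terms and Trees

Let $\Sigma$ be a finite signature containing a constant $\Omega$. Terms are finite, and trees may be infinite. The subtree of $t$ at position $w$ is $t|_w$. A sequence of trees *converges* if, for each $n$, its top $n$ levels are eventually constant.

### B. Recursive Program Schemes

An RPS has a finite set $\Phi$ of function variables and one equation $G(x_1,\dots,x_m)=b_G$ for each $G\in\Phi$. The *body* $b_G$ is a term over $\Sigma$, $\Phi$ and the parameters $x_i$. A nullary $G_0\in\Phi$ is the main program. A *call* is a subterm with root in $\Phi$.

The *value* of a term is the tree obtained by unfolding it indefinitely, with $\Omega$ wherever no symbol is ever produced. For a tuple $p$ of ground trees, $t(p)$ is the value of $t$ with $p$ substituted for its variables. The RPS *generates* the value of $G_0$. We use the following theorem: it is decidable whether two RPSs generate the same tree ([8], through the translation in [9]; see also [10]).

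**Definition 1 (Nesting Depth)** An RPS has *depth at most $k$* if its function variables can be placed in layers $0,\dots,k$ so that a body in layer $r$ calls only layers $\le r$, and within arguments of calls only layers $<r$. The *nesting depth* $\operatorname{nd}(T)$ of a tree $T$ is the least $k$ such that an RPS of depth at most $k$ generates $T$. It is $\infty$ if there is no such $k$.

Depth $0$ is the condition "No Nested Program Calls" of [1]. We do not impose the other condition of [1], which excludes mutual recursion.

## III. A SIMPLE EXAMPLE

The following two equations are used throughout:
$$F(x)=\mathsf h(x,F(\mathsf b(x))),\qquad R(x)=\mathsf f(x,R(x)).$$
A branch of $F(t)$ can count up to any number, count down again, and continue in $t$. We shall see that after a long countdown a scheme must be evaluating one of its arguments. Hence $F(0)$ has depth $0$, $F(R(0))$ has depth $1$, and the solution of $G_0=F(G_0)$ has infinite depth.

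Two effects prevent us from reading the depth off the equations. The first is *equality of values*. Let
$$G(x,y)=\mathsf g(y,G(x,\mathsf f(x,y))).$$
In $G(0,R(\mathsf s(0)))$ the parameter $y$ keeps changing, and the depth is $1$. In $G(0,R(0))$ its value never changes, and the depth is $0$.

The second effect is that *calls can be moved outwards*. Let
$$A(y)=\mathsf a(y,A(\mathsf s(y)),F(R(0))).$$
As written, $F(A(0))$ has depth $2$. But the main program can supply $R(0)$ as an additional parameter of $A$, which gives depth $1$. With $R(y)$ in place of $R(0)$, infinitely many trees would have to be supplied, and the depth is $2$.

The undecidability proof combines these two effects.

## IV. FORCING NESTED CALLS

### A. Evaluation Along a Branch

Let $S'$ be an RPS of depth at most $k$. We may assume that no call in a body is enclosed by two others. Otherwise, let $t_1,\dots,t_l$ be the enclosed calls of $b_G$ that contain no further call. Replace them by fresh variables to obtain the body of a new $G'$ in the layer of $G$. Put $G(\bar x)=G'(\bar x,t_1,\dots,t_l)$, and repeat with $G'$.

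A *closure* is a triple $(e,\theta,\delta)$, where $e$ is a subterm of a body, $\theta$ assigns closures to the parameters of that body, and $\delta\in\mathbb N$. Its value is that of $e$ at the values of $\theta$. Evaluation along a branch starts from $(b_{G_0},\emptyset,0)$ and has three kinds of steps.

- A *call* leads from $(H(e_1,\dots,e_m),\theta,\delta)$ to $(b_H,\theta',\delta)$. It *stores* the closures $\theta'(x_i)=(e_i,\theta,\delta+1)$.
- A *return* leads from $(x,\theta,\delta)$ to $\theta(x)$.
- A *move* leads from $(f(e_1,\dots,e_m),\theta,\delta)$, with $f\in\Sigma$, to $(e_i,\theta,\delta)$, where $i$ is the next direction of the branch.

Closures stored by different steps are regarded as different. This is ordinary call-by-name evaluation, and the value of the current closure is always the subtree at the current position. The evaluation of an initial part of a branch does not depend on its continuation, so we may choose a branch while watching the evaluation.

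### B. Countdowns and Returns

**Definition 2 (Countdown)** A *countdown* along a nonempty position $w$ is a sequence of trees $t_0,t_1,\dots$ with $t_{i+1}|_w=t_i$ that converges to a tree other than $t_0$.

**Lemma 1 (Countdowns Force Returns)** Given a countdown, for all large $n$ the evaluation of any closure of value $t_n$ along $w^n$ contains a return.

**Proof:** Choose $l$ such that $t_0$ and the limit differ in their top $l$ levels. Let the *state* of $(e,\theta,\delta)$ consist of $e$ and the top $l$ levels of the values of $\theta$. There are finitely many states, say $Q$, and the state determines the top $l$ levels of the value.

If no return occurs, the state after $w^{i+1}$ is a function of the state after $w^i$. The state after $w^n$ therefore occurs after $w^i$ for some $i\le Q$. So $t_0$ and $t_{n-i}$ agree on $l$ levels, which is false for large $n$. ∎

**Theorem 1 (Return Theorem)** Consider the evaluation of $S'$ along an infinite branch.

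(a) Suppose it contains returns $\rho_1<\dots<\rho_r$ such that, for each $i<r$, no return from $\rho_{i+1}$ on goes to a closure stored before $\rho_i$. Then $k\ge r$.

(b) It contains only finitely many returns.

**Proof:** (a) In every closure $(e,\theta,\delta)$, the calls in $e$ belong to layers $\le k-\delta$, and those enclosed by another call of $e$ belong to layers $<k-\delta$. This follows by induction on the steps, since arguments contain no enclosed calls of their own. Hence a call step requires $\delta\le k$.

All stored closures have $\delta\ge1$, so the current closure has $\delta\ge1$ after $\rho_1$. If $\delta\ge i$ after $\rho_i$, then closures stored after $\rho_i$ have $\delta\ge i+1$. By hypothesis, $\delta\ge i+1$ after $\rho_{i+1}$. Thus $\delta\ge r$ after $\rho_r$. Moves and returns shrink the current closure, which is a finite object, so there is a later call.

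(b) After a return to a closure, only older closures and newly stored ones are accessible. Each stored closure is therefore returned to at most once. From infinitely many returns we could select a sequence as in (a) of any length. ∎

## V. UNDECIDABILITY FROM DEPTH TWO

### A. Guarded Machines

A *guarded machine* has finitely many states and registers $\bar x$, which hold numerals $\mathsf s^l(0)$. It starts in $(q_0,\bar0)$. A transition $\tau$ from $q$ to $q'$ has a guard $u_\tau\ne v_\tau$ and an assignment $\bar x:=\theta_\tau$. Here $u_\tau,v_\tau$ and the components of $\theta_\tau$ are terms over $0,\mathsf s,\bar x$. The machine is *bounded* if it reaches only finitely many configurations.

**Lemma 2 (Boundedness)** Boundedness of guarded machines is undecidable.

**Proof:** By [12], it is undecidable whether a Petri net with reset arcs has finitely many reachable markings. Equivalently, boundedness is undecidable for nondeterministic counter machines with increments, resets to zero, and decrements that block at zero.

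Increments and resets are assignments with the guard $0\ne\mathsf s(0)$. To decrement $x$, set an auxiliary register $x_0$ to $0$ and enter a new state with two transitions, both guarded by $x_0\ne x$. One increments $x_0$ and stays. The other sets $x:=x_0$ and leaves. This replaces $x$ by an arbitrary smaller number, and $x_0$ never exceeds the old value of $x$.

Every run of the counter machine can be simulated. Conversely, its instructions are monotone, so every simulated run is dominated componentwise by a true run. Hence boundedness is preserved. ∎

### B. The Reduction

**Method.** A scheme cannot test a guard. We let it carry a *marker* $y$, which is replaced at each transition. The new marker can take infinitely many values if the guard holds, and only one if it fails. In a bounded machine, the first failed guard therefore leads to one of finitely many trees, and the main program can supply these in advance.

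Given a guarded machine and $n\ge1$, let $S_n$ consist of $F$, $R$ and the following equations, with *stages* $i=1,\dots,n$:
$$
\begin{aligned}
G_0&=F(A(0)),\\
A(y)&=\mathsf a\big(A(\mathsf s(y)),\,F(M^1_{q_0}(\bar0,y))\big),\\
M^i_q(\bar x,y)&=\mathsf m_q\big(\bar x,\,y,\,F(E^i(\bar x)),\,(L^i_\tau(\bar x,y,R(v_\tau)))_\tau\big),\\
L^i_\tau(\bar x,y,y')&=\mathsf l\big(y,\,L^i_\tau(\bar x,y,\mathsf f(u_\tau,y')),\,M^i_{q'}(\theta_\tau,y')\big).
\end{aligned}
$$
In the third line $\tau$ ranges over the transitions leaving $q$. In the fourth, $q'$ is the target of $\tau$. The expression $E^i(\bar x)$ abbreviates $M^{i+1}_{q_0}(\bar0,\mathsf g(\bar x))$ for $i<n$, and $R(\mathsf g(\bar x))$ for $i=n$.

Put $F,R$ in layer $0$, stage $i$ in layer $n+1-i$, $A$ in layer $n+1$, and $G_0$ in layer $n+2$. Thus $S_n$ has depth at most $n+2$. Let $T_n$ be its tree.

**Lemma 3 (Bounded Case)** If the machine is bounded, then $\operatorname{nd}(T_n)\le2$.

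**Proof:** Let $\Gamma_i$ list the ground terms
$$E^i(c),\qquad R(v_\tau(c)),\qquad M^i_{q'}\big(\theta_\tau(c),R(v_\tau(c))\big),$$
where $(q,c)$ is reachable and $\tau$ leaves $q$. This list is finite. Take parameters $\bar z$, with one parameter $z[t]$ for each $t$ in the list. For reachable $(q,c)$ define
$$
\begin{aligned}
\overline M^i_{q,c}(y,\bar z)&=\mathsf m_q\big(c,\,y,\,F(z[E^i(c)]),\,(\overline L^i_{\tau,c}(y,z[R(v_\tau(c))],\bar z))_\tau\big),\\
\overline L^i_{\tau,c}(y,y',\bar z)&=\mathsf l\big(y,\,\overline L^i_{\tau,c}(y,\mathsf f(u_\tau(c),y'),\bar z),\,X\big).
\end{aligned}
$$
If the guard holds at $c$, then $X$ is $\overline M^i_{q',\theta_\tau(c)}(y',\bar z)$. Otherwise $X$ is $z[M^i_{q'}(\theta_\tau(c),R(v_\tau(c)))]$. These equations lie in layer $0$.

When the guard fails, $\mathsf f(u_\tau(c),R(v_\tau(c)))=R(v_\tau(c))$, so $y'$ keeps its initial value. Comparing the trees level by level therefore gives
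$$\overline M^i_{q,c}(y,\Gamma_i)=M^i_q(c,y).$$

Now give the equations of each stage $i<n$ additional parameters $\bar z$ for $\Gamma_{i+1}$, passed on unchanged. Replace their calls $M^{i+1}_{q_0}(\bar0,\cdot)$ by $\overline M^{i+1}_{q_0,\bar0}(\cdot,\bar z)$. Treat $A$ in the same way, with $\Gamma_1$. All the stages and $A$ then fit into layer $1$.

By downward induction on $i$, each member of $\Gamma_i$ is the value of a ground term over layers $0$ and $1$. Writing these terms into $G_0=F(A(0,\Gamma_1))$ gives a main program in layer $2$. ∎

**Lemma 4 (Unbounded Case)** If the machine is unbounded, then $\operatorname{nd}(T_n)=n+2$.

**Proof:** Let $S'$ generate $T_n$ with depth at most $k$. We construct a branch.

If the root of $t$ is not $\mathsf b$, the trees $\mathsf b^l(t)$ form a countdown. A *crossing* of $F(t)$ goes to $\mathsf b^l(t)$ and then down to $t$, with $l$ so large that Lemma 1 forces a return. Our branch makes $n+2$ crossings: one in $G_0$, one in $A$, and one at the end of each stage. It then follows the infinite branch of $R(\mathsf g(c))$. Let $P_i$ be the finite set of values of closures stored up to the end of crossing $i$.

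From crossing 2 on, every subtree on the branch has the form $\mathsf b^l(t)$ or $\mathsf h(\mathsf b^l(t),t')$, where $l\ge0$ and the root of $t$ is neither $\mathsf b$ nor $\mathsf h$. One child of $t$ is the current marker, namely $y$, or $\mathsf g(c)$ on leaving a stage with register values $c$. Let $P_i^\circ$ collect the children of $t$ for all members of $P_i$ of this form. These sets are finite and increase with $i$. A subtree whose marker is outside $P_i^\circ$ is outside $P_i$.

After crossing 1, follow the recursion of $A$ until $y\notin P_1^\circ$, and make crossing 2.

Suppose we have entered stage $i$ by crossing $i+1$, with a marker outside $P_i^\circ$. The set $P_{i+1}$ is now known. By unboundedness, some run of the machine reaches a configuration $(q,c)$ with $\mathsf g(c)\notin P_{i+1}^\circ$. Follow this run. At each transition the guard values $u,v$ differ, so the available new markers
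$$R(v),\quad \mathsf f(u,R(v)),\quad \mathsf f(u,\mathsf f(u,R(v))),\quad\dots$$
are pairwise distinct. Choose one outside $P_i^\circ$. The old marker stays in place while it is being built. At $(q,c)$, make crossing $i+2$ with marker $\mathsf g(c)$.

For each $i\le n+1$, the branch avoids $P_i$ from the start of crossing $i+1$ on. Choose one return in each crossing. Theorem 1(a) gives $k\ge n+2$. ∎

**Theorem 2 (Undecidability Theorem)**

(a) For each $k\ge2$, it is undecidable whether the tree of a given RPS of depth at most $k+1$ has nesting depth at most $k$.

(b) For no function $g:\mathbb N\to\mathbb N$ is there an algorithm which, given an RPS of finite depth with tree $T$, outputs a number between $\operatorname{nd}(T)$ and $g(\operatorname{nd}(T))$.

(c) No computable function bounds the increase in size from an RPS of depth at most $3$ to a smallest equivalent RPS of depth at most $2$, when one exists.

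**Proof:** Apply Lemmas 2–4, with $n=k-1$ for (a) and with $n+2>\max(g(0),g(1),g(2))$ for (b). A bound as in (c) would decide (a) for $k=2$ by finitely many equivalence tests. ∎

## VI. CONSTRUCTING A LAYER

We now fix an RPS $S$ with tree $T$ and assume the following normal form.

- Each body has its root in $\Sigma$ and contains no other symbol of $\Sigma$.
- Each parameter occurs in the value of its function.
- Each argument of a call is a variable or a call on variables.

The first two conditions are standard and can be achieved effectively [9], [10]. For the third, name each call by a new function of its variables. Define that function by unfolding the root of the call once, using the new names for all remaining subterms.

### A. Paths and Loops

Each occurrence $e=H(a_1,\dots,a_m)$ of a call in $b_G$, nested or not, is an *edge* from $G$ to $H$. Put $\sigma_e=(a_1,\dots,a_m)$. For a path $\pi$ from $G$ to $H$, composing these substitutions gives a tuple $\sigma_\pi$ of terms in the parameters of $G$. Put $t_\pi=H(\sigma_\pi)$. Every call in $t_\pi$ equals $t_{\pi'}$ for some path $\pi'$ from $G$.

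An *instance* is a pair $(G,p)$, where $p$ is a tuple of ground trees for the parameters. The path $\pi$ leads from it to $(H,\pi(p))$, where $\pi(p)$ is the value of $\sigma_\pi$ at $p$. For each edge $e$ from $G$, fix a position at which the value of $t_e$ occurs in the value of $G$. We can then *follow* paths in $T$.

The *type* of a path records, for each component of $\sigma_\pi$, its set of variables and whether it is itself a variable. The type of a concatenation is determined by the types of its parts. A *loop* is a nonempty cycle $N$ with the same type as $NN$. Every nonempty cycle has a power that is a loop. An index $i$ is *static* for $N$ if $(\sigma_N)_i=x_i$.

**Definition 3 (Pump)** A pair $(N,j)$ is a *pump at $u$* if $N$ is a loop, $x_j$ occurs in $(\sigma_N)_j$, and $N(u)_j\ne u_j$.

**Lemma 5 (Loops)** Let $N$ be a loop such that $x_j$ occurs in $(\sigma_N)_j$.

(a) The sequence $N^n(u)$ converges, and its limit depends only on the static components of $u$.

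(b) If $(N,j)$ is a pump at $u$, the trees $N^{n+1}(u)_j$ form a countdown in which no tree occurs infinitely often.

(c) For each tree $s$, the set $\{u_j: N^i(u)_j=s\text{ for some }i\}$, with $u$ ranging over all tuples, is finite.

**Proof:** If $(\sigma_N)_i$ is a variable $x_{i'}$, then $i'$ is static, because $NN$ has the type of $N$. Every other component has a value with root in $\Sigma$. So if $u,u'$ agree on static components, then $N^n(u),N^n(u')$ agree on $n$ levels. Taking $u'=N(u)$ also shows convergence, and (a) follows.

Let $w$ be a position of $x_j$ in the value of $(\sigma_N)_j$. Then $N^{i+1}(u)_j|_w=N^i(u)_j$, and the limit $c$ of these trees satisfies $c|_w=c$. If $N^i(u)_j=c$ for some $i\ge1$, then $N(u)_j=u_j=c$. This proves (b).

In (c) we have $u_j=s|_{w^i}$. If only finitely many $i$ occur, we are done. Otherwise $s$ and $s|_w$ agree on $i-1$ levels for arbitrarily large $i$. Then $s|_w=s$, and $u_j=s$. ∎

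**Definition 4 (Essential Edge)** An edge $e$ from $G$ is *essential at $p$* if there are a path $\alpha$ from $G$ and a pump $(N,j)$ at $\alpha(p)$ such that $t_e$ is a subterm of $(\sigma_\alpha)_j$.

An edge on a path from a given instance is called essential if it is essential at the tuple reached just before it. Such an edge can be taken by a *detour*: follow $\alpha N^n$, pass to parameter $j$, descend to $\alpha(p)_j$, and continue to $t_e(p)$. By Lemmas 1 and 5(b), a long detour forces a return in any given scheme of finite depth for $T$.

A *thread* along a path $e_1\cdots e_h$ is a sequence of indices $j_a,\dots,j_h$ such that $x_{j_{l-1}}$ occurs in $(\sigma_{e_l})_{j_l}$ for $a<l\le h$. For an initial tuple $p$, its *value at step $l$* is $(e_1\cdots e_l)(p)_{j_l}$. Descending a branch of $t_\pi$ traces a thread along $\pi$ backwards. The calls below the root on that branch are the terms $(\sigma_{e_1\cdots e_l})_{j_l}$ for which $(\sigma_{e_l})_{j_l}$ is not a variable.

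**Lemma 6 (Threads)** For each $n\ge2$ there is a number $K(n)$ with the following property. Among any $K(n)$ steps of a thread with pairwise distinct values, there are $n+1$ steps with the same function variable and index $j$, such that all segments between them have one type. Each such segment is a pump with index $j$ at its initial tuple.

**Proof:** Use the pigeonhole principle for the function variable and index, and Ramsey's theorem for the types of segments. Three of the chosen steps show that the common type is idempotent. The thread provides the occurrence of $x_j$, and the values differ by assumption. ∎

Put $K=K(2)+1$. A call is *buried* at the instance $(G,p)$ if it occurs in some $t_\pi$, with $\pi$ starting at $G$, below $K$ calls that have pairwise distinct values at $p$. Calls inside a buried call are buried too.

**Lemma 7 (Buried Calls)** Every call buried at $(G,p)$ has the form $t_{\pi'e}$, with $e$ essential at $\pi'(p)$.

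**Proof:** Write $\pi=e_1\cdots e_h$, and take the thread traced by the branch to the buried occurrence. This occurrence arises at a step $a$ for which $(\sigma_{e_a})_{j_a}$ is a call $t_e$. It equals $t_{\pi'e}$ with $\pi'=e_1\cdots e_{a-1}$.

At least $K(2)$ later steps have distinct values. Lemma 6 gives a pump starting at some step $l>a$. For $\alpha=e_a\cdots e_l$, the term $t_e$ occurs in $(\sigma_\alpha)_{j_l}$. ∎

### B. Linear Encoding

Let $X$ be the alphabet of directions and symbols of $\Sigma$. Encode a ground tree by the formal sum of the words $wf$ such that position $w$ has label $f$. This encoding is injective. The ring $\mathbb Q\langle\!\langle X\rangle\!\rangle$ of noncommutative power series embeds in a division ring $D$, by the Malcev–Neumann construction [15], [14].

Identify a tuple $p$ with the column vector $(1,p_1,\dots,p_m)$ in the right vector space $D^{m+1}$. For any term $t$,
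$$t(p)=c_0+c_1p_1+\dots+c_mp_m,$$
where $c_0$ encodes the $\Sigma$-labelled nodes of the value of $t$, and $c_i$ is the sum of the positions of $x_i$. Thus paths act as linear maps, and an equation $t(p)=t'(p)$ says that a linear form vanishes. In particular, for each edge $e$ there is a subspace $U_e$ such that $e$ is essential at $p$ exactly when $p\notin U_e$.

Call finite unions of subspaces *closed*. Preimages of closed sets under linear maps are closed. Since $D$ is infinite, a subspace contained in a finite union of subspaces lies in one of them. Descending chains of closed sets stabilize, so every intersection of closed sets equals a finite subintersection.

Let $d$ be one more than the largest arity in $S$. For a cycle $N$ and a subspace $U$ we have:

$(*)$ If $N^n(y)\notin U$ for some $n\ge d$, then this holds for infinitely many $n$.

Indeed, the spans $V_l$ of $\{N^n(y):n\ge l\}$ decrease and satisfy $V_{l+1}=N(V_l)$. They are therefore constant from $l=d$ on.

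**Lemma 8 (Recurrence)** Let $\mathcal M$ be a semigroup of linear maps of a finite-dimensional space over $D$, and let $U$ be a subspace. There is a number $K'$ with the following property. If $M_1,\dots,M_{K'}\in\mathcal M$ and $M_a\cdots M_1y\notin U$ for $1\le a\le K'$, then there are $M,N\in\mathcal M$ with $N^nMy\notin U$ for infinitely many $n$.

**Proof:** Let $\ell(y)$ be the supremum, over sequences in $\mathcal M$, of the number of $a\ge1$ with $M_a\cdots M_1y\notin U$. Since $U$ is a subspace,
$$\ell\Big(\sum_i y_ic_i\Big)\le\sum_i\ell(y_i).$$
So the vectors with finite $\ell$ form a subspace $L$, and a basis of $L$ shows that $\ell$ is bounded on it. Take $K'$ larger than this bound. The vector $y$ of the statement then lies outside $L$.

For any $y'\notin L$, the function $\ell$ is unbounded on those vectors $My'$ that lie outside $U$. Hence some $My'$ lies outside $U\cup L$. In other words,
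$$\bigcap_{M\in\mathcal M}M^{-1}(U\cup L)\subseteq L.$$
Finitely many $M$ suffice in this intersection. There is therefore an infinite word over a finite subset of $\mathcal M$ all of whose nonempty prefixes send $y$ outside $U\cup L$.

For every infinite word over a finite alphabet, there is a recurrent infinite word all of whose factors occur in it [18]. Choose a nonempty factor $\beta$ of the recurrent word whose map has least rank. Some $\beta\gamma\beta$ is also a factor, and it has the same rank. So the map $N$ that applies $\gamma$ and then $\beta$ is bijective on the image of $\beta$.

Let $M$ be the map of a prefix of our word ending in $\beta$. By bijectivity, $My$ lies in the span of $\{N^nMy:n\ge l\}$ for every $l$. Since $My\notin U$, infinitely many of these vectors lie outside $U$. ∎

### C. Choosing the Bodies

**Method.** We first allow a function to choose among finitely many bodies, with full knowledge of its actual parameters. The next lemma replaces this knowledge by finitely many copies of the function.

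**Lemma 9 (Choice of Bodies)** Consider finitely many new function variables, each with an intended value and a finite set of candidate bodies. The candidates have roots in $\Sigma$ and may also use functions defined earlier. Let $W$ be a set of pairs $(A,p)$. Suppose that, under the intended values, each $(A,p)\in W$ has a candidate $b$ such that

1. $b(p)=A(p)$, and
2. $(B,\bar s(p))\in W$ for every call $B(\bar s)$ of a new function in $b$.

Then one can define finitely many copies of the new functions, each by a candidate body whose new calls are directed to copies, so that for each $(A,p)\in W$ some copy of $A$ has the intended value at $p$.

**Proof:** Write the least closed set containing $W_A=\{p:(A,p)\in W\}$ as an irredundant union of subspaces. Introduce a copy $A^V$ for each of these subspaces $V$.

The set $W_A\cap V$ is dense in $V$. There are finitely many candidates, so one of them, $b$, satisfies 1 and 2 on a dense subset of $V$. Equation 1 then holds throughout $V$. For a new call $B(\bar s)$ in $b$, the linear map $\bar s$ sends $V$ into the closure of $W_B$, hence into one of its subspaces $V'$. Direct this call to $B^{V'}$, and let the resulting body define $A^V$.

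We show by induction on $n$ that, for every tuple of trees $p\in V$, the tree $A^V(p)$ has the intended top $n$ levels. Assume this for $n$ and all copies. Structural induction shows that every subterm of the body has the intended top $n$ levels at $p$, since the intended arguments of each $B^{V'}$ lie in $V'$. The root of the body supplies one more level. ∎

**Theorem 3 (Layer Theorem)** Let $C$ be a set of instances of $S$, and let $z(c)$, for $c\in C$, be tuples of ground trees of one length. Let $\mathcal T$ be a finite set of terms over $\Sigma$ and functions defined in layers $<r$. Suppose that for every $c=(G,p)\in C$ and every call $B(\bar s)$ buried at $c$, some $t\in\mathcal T$ satisfies
$$t(\bar s(p),z(c))=B(\bar s(p)).$$
Then finitely many functions can be defined in layer $r$ so that, for each $c=(G,p)\in C$, one of them has the value $G(p)$ at $(p,z(c))$.

**Proof:** Let $e$ be a term over $\Phi$, and let $q$ assign trees to its variables. We say that $(e,q)$ *fits* $c=(G,p)$ if each call occurrence $v$ in $e$ can be assigned a term $t_v=t_\pi$, for a path $\pi$ from $G$, such that:

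- $v$ and $t_v$ have the same root symbol;
- their corresponding arguments have equal values, at $q$ and $p$ respectively;
- if $v'$ lies in argument $i$ of $v$, then $t_{v'}$ is a subterm of argument $i$ of $t_v$.

A *window* is a non-variable term over $\Phi$ with no repeated variable and at most $K$ calls on each branch. Up to renaming, there are finitely many. For each window $e$ introduce $A_e(\bar y,\bar z)$, with the value of $e(\bar y)$ as its intended value. Let $W$ contain $(A_e,(q,z(c)))$ whenever $c\in C$ and $(e,q)$ fits $c$. In particular, $(G(\bar y),p)$ fits $(G,p)$.

We construct a body for a member of $W$. Unfold the root of $e$ once, obtaining $f(e_1,\dots,e_l)$. Each $(e_i,q)$ fits $c$: if the root was assigned $t_\pi$, assign $t_{\pi e'}$ to the call arising from an edge $e'$.

Within each $e_i$, as long as a call properly contains a call of the same value, replace the outer call by the inner one. This preserves values and fitting. Afterwards, the calls on each branch have distinct values. So if a call $v$ has at least $K$ calls above it, then $t_v$ is buried at $c$. Replace the function symbol of each such $v$ by the corresponding term of $\mathcal T$.

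Unless $e_i$ is a variable, its remaining calls form a window $e''$, with fresh variables at the points of attachment. Replace $e_i$ by the call of $A_{e''}$ on the attached terms and $\bar z$. This call belongs to $W$, and its arguments use only layers $<r$.

The bodies so obtained have bounded size, so they form a finite set of candidates. Lemma 9 completes the proof. ∎

## VII. DECIDING DEPTH ZERO, DEPTH ONE AND FINITE DEPTH

Call parameter $j$ of $B$ *persistent* if there are a path $\gamma$ from $B$, a loop $N$ at its end, and an index $j'$ such that $x_j$ occurs in $(\sigma_\gamma)_{j'}$ and $x_{j'}$ occurs in $(\sigma_N)_{j'}$. Let $n_0$ exceed the total number of parameters in $S$. A parameter that occurs in $t_\gamma$ for a path $\gamma$ of length $n_0$ is persistent, because its thread repeats a parameter.

For parameter $i$ of $H$, define the subspace
$$U_{H,i}=\bigcap\beta^{-1}(U_e).$$
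The intersection ranges over all paths $\beta e$ from $H$ such that $x_i$ occurs in a component of $\sigma_{\beta e}$ belonging to a persistent parameter.

**Definition 5 (Obstructions)** An instance is *reachable* if some path from $G_0$ leads to it. It is *late* if some such path contains an essential edge.

- A *$0$-obstruction* is a late instance whose function variable lies on a cycle.
- A *$1$-obstruction* is a late instance $(H,u)$ with a pump $(N,i)$ at $u$, such that $N^n(u)\notin U_{H,i}$ for some $n\ge d$.
- An *$\infty$-obstruction* is a reachable instance $(H,u)$ with a cycle $N$ at $H$ whose first edge is essential at $N^n(u)$ for some $n\ge d$.

**Lemma 10 (Obstructions Force Depth)** A $0$-obstruction implies $\operatorname{nd}(T)>0$, a $1$-obstruction implies $\operatorname{nd}(T)>1$, and an $\infty$-obstruction implies $\operatorname{nd}(T)=\infty$.

**Proof:** Let $S'$ generate $T$ with finite depth.

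For a $0$-obstruction, follow its path with a long detour at an essential edge, and then follow the cycle forever. Theorem 1(a) applies with $r=1$.

For an $\infty$-obstruction, $(*)$ shows that infinitely many rounds of $N$ begin with an essential edge. Long detours at these edges contradict Theorem 1(b).

For a $1$-obstruction, reach $(H,u)$ with a detour that forces a return $\rho_1$. Let $P$ be the finite set of values of closures stored before $\rho_1$. The condition $N^n(u)\notin U_{H,i}$ is witnessed by a path $\beta e$ and by data $\alpha,N',j'$ as in Definition 4. Fix these data. They are valid exactly when one linear form is nonzero, so by $(*)$ they are valid for infinitely many $n$. Persistence gives a further path $\gamma$, a loop $N''$ and an index $j''$.

For a valid $n$, follow $N^n\beta$, take a detour for $e$ that forces a return $\rho_2$ during its countdown, and continue along $\gamma N''N''\cdots$. Put
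$$u'=(\beta\alpha)(N^n(u)),\qquad u''=(\beta e\gamma)(N^n(u)).$$
Every subtree met from the start of this countdown on contains, at bounded depth, a tree $(N')^l(u')_{j'}$ or $(N'')^l(u'')_{j''}$. The bound depends neither on $n$ nor on the length of the detour.

Suppose one of these subtrees lies in $P$. By Lemma 5(c), $u'_{j'}$ or $u''_{j''}$ then lies in a finite set that depends only on $P$ and the fixed data. Both trees contain $N^n(u)_i$ at a fixed position, so this tree also lies in a fixed finite set. By Lemma 5(b), this is possible for only finitely many $n$.

For any other valid $n$, the branch avoids $P$ from $\rho_2$ on. Theorem 1(a) applies with $r=2$. ∎

**Lemma 11 (Persistent Arguments Are Small)** Suppose there is no $1$-obstruction. There is a number $K_1$ with the following property. If $B(\bar s)$ is buried at a late instance $(G,p)$ and parameter $j$ of $B$ is persistent, then no branch of $s_j$ has $K_1$ calls with pairwise distinct values at $p$.

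**Proof:** By Lemma 7, $B(\bar s)=t_{\pi e}$ with $e$ essential at $\pi(p)$. A branch of $s_j$ with $K_1$ distinct values gives a thread along $\pi e$ with as many distinct values, ending in $j$. Discard its last step and apply Lemma 6.

We obtain late instances $(H,u_0),\dots,(H,u_h)$ and an index $i$, with $h$ as large as we wish if $K_1$ is large. The instances are joined by loops of one type, and their $i$th components are distinct. The rest of $\pi e$ shows that every $u_a$ lies outside $U=U_{H,i}$.

Let $\mathcal M$ be the semigroup of maps of all loops at $H$ of that type. There are only finitely many possibilities for $\mathcal M$ and $U$. We can therefore fix $K_1$ so that $h\ge d+K'$ always holds, with $K'$ from Lemma 8.

Some $u_b$ with $b\le d$ is a linear combination of $u_0,\dots,u_{b-1}$. Lemma 8 gives $M,N\in\mathcal M$ with $N^nMu_b\notin U$ for infinitely many $n$. By linearity, the same holds for some $u_a$ with $a<b$.

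The tuples $Mu_a$ and $Mu_b$ agree on static components, so their orbits under $N$ have the same limit. They differ in component $i$, because $x_i$ occurs in $(\sigma_M)_i$. Hence component $i$ is nonconstant on at least one of the two orbits. At some point of that orbit $(N,i)$ is a pump, and infinitely many later points lie outside $U$. This is a $1$-obstruction, a contradiction. ∎

**Theorem 4 (Obstruction Theorem)**

(a) $\operatorname{nd}(T)=0$ if and only if there is no $0$-obstruction.

(b) $\operatorname{nd}(T)<\infty$ if and only if there is no $\infty$-obstruction.

(c) $\operatorname{nd}(T)\le1$ if and only if there is neither a $1$-obstruction nor an $\infty$-obstruction.

**Proof:** Lemma 10 proves that the conditions are necessary. We show that they suffice.

(a) Let $B(\bar s)$ be buried at the main instance. By Lemma 7 its instance is late, so no cycle is reachable from $B$. The value of $B$ is then a finite term over $\Sigma$. Apply Theorem 3 to the main instance, with $r=0$ and empty $z$.

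(b) First, the number of essential edges on paths from $G_0$ is bounded. Otherwise a single edge $e$ is essential arbitrarily often on such paths. Lemma 8, applied to $U_e$ and the cycles beginning with $e$, then gives an $\infty$-obstruction.

Let the *rank* of a reachable instance be the largest number of essential edges on a path from it. By Lemma 7, calls buried at an instance have instances of smaller rank. By induction on $r$, Theorem 3 with empty $z$ supplies finitely many functions in layer $r$ that represent all instances of rank at most $r$. For some $r$ this includes the main instance.

(c) As in (b), ranks are bounded. Let $C_r$ be the set of late instances of rank at most $r$, and put $C_{-1}=\emptyset$. We prove the following claim by induction on $r$.

*There is a finite set of terms over $\Sigma$ and functions in layer $0$ such that, for every $(G,p)\in C_r$, one of them has the value $G(p)$ at $p$.*

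Let $c=(G,p)\in C_r$. Call a term over $\Phi$ and the parameters of $G$ *admissible* if $(H,\bar t(p))\in C_{r-1}$ for each of its calls $H(\bar t)$. Calls buried at $c$ are admissible.

Let $z(c)$ list the values at $p$ of all admissible terms with at most $K_1+n_0+1$ calls on each branch. Pad these lists with $\Omega$ to a common length. By the induction hypothesis, each entry is the value at $p$ of a term from a fixed finite set over $\Sigma$ and layer $0$. It therefore suffices to verify the hypothesis of Theorem 3 for $C=C_r$ and layer $0$.

Let $B(\bar s)$ be buried at $c$. Unfold $B(\bar x)$ for $n_0$ rounds, expanding all calls simultaneously in each round. Each remaining call has the value of $t_\gamma$ for some path $\gamma$ from $B$ of length $n_0$. Every variable $x_j$ of $t_\gamma$ is persistent.

In the corresponding $s_j$, repeatedly replace a call by a call inside it of the same value. The term stays admissible, and by Lemma 11 it ends with fewer than $K_1$ calls on each branch. Substitute these terms into $t_\gamma$. The result is admissible, because the instance of each call of $t_\gamma$ is reachable from $(B,\bar s(p))\in C_{r-1}$. It has at most $K_1+n_0+1$ calls on each branch, so its value is listed in $z(c)$.

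We can thus replace every outermost remaining call in the unfolding of $B$ by a variable for an entry of $z(c)$. This leaves a term over $\Sigma$ of bounded size, as Theorem 3 requires. The claim follows.

Finally, all calls buried at the main instance have their instances in one $C_r$. Apply Theorem 3 to the main instance and layer $1$, using the terms provided by the claim. ∎

**Theorem 5 (Decidability Theorem)** For the tree $T$ of a given RPS, each of the properties $\operatorname{nd}(T)=0$, $\operatorname{nd}(T)\le1$ and $\operatorname{nd}(T)<\infty$ is decidable. When the property holds, an RPS of the corresponding depth can be computed.

**Proof:** Run two searches in parallel. The first enumerates RPSs of the required depth and tests whether they generate $T$.

The second looks for the obstructions named in Theorem 4. Each is witnessed by finitely many paths and indices, together with finitely many inequalities between values of ground terms. Such an inequality is confirmed by a finite unfolding, so no computation in $D$ is needed.

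By Theorem 4, exactly one search succeeds. ∎

## VIII. CONCLUSION

One can decide whether a recursive program scheme can be freed of nested calls, whether one auxiliary layer suffices, and whether finitely many suffice. The least number of layers cannot be computed or approximated.

The proofs show why the boundary lies between depths one and two. An obstruction to depth one needs only a single parameter that stays outside a finite set of values. From depth two on, this role may have to pass from one parameter to another arbitrarily often, and each handover can test an inequality.

We give no complexity bounds for the decidable cases. We also leave open whether one can decide equivalence to a scheme that satisfies both restrictions of [1], that is, one with neither nested calls nor mutual recursion.
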